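# THE MEMORY COST OF BEATING DEGREE BUCKETING IN DYNAMIC HIERARCHICAL CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If a graph splits into $k$ clusters of inner conductance $\phi$, its vertex degrees alone determine a hierarchical clustering within a factor $O(k/\phi)$ of the optimal Dasgupta cost (Anonymous, 2027). This ratio can therefore be maintained deterministically, under edge insertions and deletions, in $O(n\log n)$ bits. We ask how much memory is needed to do better, and show that $k/\phi$ is a threshold. For an absolute constant $c>0$, and under mild restrictions on the parameters, every ratio $\alpha\le ck/\phi$ requires $\widetilde\Omega(n^2/\alpha)$ bits. We also give a matching algorithm. For constant $k$ and $\phi$, improving on degree bucketing by more than an absolute constant is thus nearly as expensive as storing the graph. The same proof shows that the deterministic space complexity on general weighted graphs is $\widetilde\Theta(n^2/\alpha)$.

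## 1 INTRODUCTION

Hierarchical clustering (HC) arranges the vertices of a similarity graph as the leaves of a binary tree, usually judged by the cost function of Dasgupta (2016). Anonymous (2027) showed that on well-clustered graphs it suffices to bucket the vertices by degree and chain the buckets together. That algorithm is deterministic, tolerates deletions, and never locates a cluster.

Its summary of the graph is so coarse that a slightly richer one might be expected to do better. One could also store the weight from each vertex to a few fixed sets, or a few products of the Laplacian with fixed vectors. In this paper we determine how much a deterministic algorithm must remember before it can outperform the degree sequence.

### 1.1 RELATED WORK

Charikar & Chatziafratis (2017) gave an $O(\sqrt{\log n})$-approximation for general graphs. Manghiuc & Sun (2021) and Laenen et al. (2023) combined degree information with an explicit clustering step on well-clustered graphs. Anonymous (2027) removed that step and obtained the ratio $149k/\phi$.

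The closest work on memory is by Assadi et al. (2022) and Agarwal et al. (2022), who reduce HC to cut sparsification. With unbounded running time, this gives a $(1+\varepsilon)$-approximation in $\widetilde O(n)$ bits in two settings: for randomized algorithms under arbitrary weight updates (Chen et al., 2022; Lin et al., 2026), and for deterministic algorithms without deletions (see McGregor, 2014). Assadi et al. also prove that finding an *exactly* optimal tree takes $\Omega(n^2)$ bits. For approximate trees, we know of no earlier streaming lower bound above $n\log n$.

Our proof passes from streaming algorithms to linear measurements. This idea is due to Ganguly (2008) and Li et al. (2014). Kallaugher & Price (2020) showed its limits, and Jiang et al. (2026) developed it for streams of polynomial length. We prove the version that we need. Perturbing a graph within the kernel of the measurements is also a known technique for cut-query lower bounds (Plevrakis et al., 2022).

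### 1.2 OUR CONTRIBUTION

We determine, up to logarithmic factors, the memory that a deterministic dynamic algorithm needs to beat the ratio $\Theta(k/\phi)$.

| Input graphs | Ratio $\alpha$ | Bits |
|---|---|---|
| $k$ clusters of inner conductance $\phi$ | $\alpha\ge 2k/\phi$ | $O(n\log n)$ |
| $k$ clusters of inner conductance $\phi$ | $\alpha\le ck/\phi$ | $\widetilde\Theta(n^2/\alpha)$ |
| all weighted graphs | $\alpha\le n/\ln^4 n$ | $\widetilde\Theta(n^2/\alpha)$ |

The first row is the result of Anonymous (2027) with a better constant. The other two upper bounds follow from sparse recovery. Our main work is the lower bound: given any small family of linear measurements, we construct two well-clustered graphs that agree on all of them and share no good tree. A weaker bound holds for any number of passes.

## 2 PRELIMINARIES

### 2.1 NOTATION

Let $|V|=n$ be sufficiently large, and set $N\triangleq\binom n2$ and $L\triangleq20\ln n$. A graph is a nonnegative vector $G\in\mathbb R^N$ indexed by vertex pairs. We write $\mathbf 1$ for the all-ones vector, $\circ$ for the entrywise product, and $\|\cdot\|$ for the Euclidean norm. The weight between disjoint sets is $G(S,S')$, and $\mathrm{vol}(S)$ is the sum of the degrees in $G$ of the vertices of $S$. The inner conductance of $C\subseteq V$ is
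$$\phi^{\rm in}(C)\triangleq\min_{\emptyset\ne S\subsetneq C}\frac{G(S,C\setminus S)}{\min\{\mathrm{vol}(S),\mathrm{vol}(C\setminus S)\}}.$$

**Lemma 1** (Cohen et al., 2015, Lemma 1). *Let $W\subseteq\mathbb R^I$ be a subspace of dimension at most $s$, and let $\kappa>0$. There is $\gamma\in[0,1]^I$, with at most $s/\kappa$ entries below $1$, such that every diagonal entry of the orthogonal projection onto $\gamma\circ W$ is at most $\kappa$.*

**Lemma 2** (O'Donnell, 2014, Theorem 9.23 in degree two). *Let $x\in\{\pm1\}^V$ be uniform and let $\sigma_{uv}=x(u)x(v)$. For every $f\in\mathbb R^N$, we have $\Pr[\,|\langle f,\sigma\rangle|>L\|f\|\,]\le e^{-L/e}\le n^{-7}$.*

### 2.2 HIERARCHICAL CLUSTERING

An HC tree $T$ is a rooted binary tree with leaf set $V$. With $u\vee v$ denoting the lowest common ancestor,
$$\mathsf{COST}_G(T)\triangleq\sum_{\{u,v\}}G_{uv}\,|\mathsf{leaves}(T[u\vee v])|,\qquad \mathsf{OPT}_G\triangleq\min_T\mathsf{COST}_G(T).$$
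The tree is $\alpha$-approximate if $\mathsf{COST}_G(T)\le\alpha\,\mathsf{OPT}_G$.

## 3 THE LOWER BOUND IN THE STATIC SETTING

We first consider algorithms that see a graph only through fixed linear measurements, whose common kernel is a subspace $U$. We use the clusterability assumption of Anonymous (2027), with $k$ as an upper bound on the number of clusters.

**Assumption 1.** *The graph is $(k,\phi)$-clustered: $V$ has a partition into at most $k$ sets, each of inner conductance at least $\phi\in(0,1]$.*

**Theorem 1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $k=2^g\le K=2^h$, where $g,h$ are nonnegative integers, $k\le\sqrt n/\ln^2n$ and $K\le n/\ln^3n$. Let $U\subseteq\mathbb R^N$ have codimension at most $s\triangleq n^2/(KL^{10})$. Then there are graphs $G,G'$, with all weights in $[1/n,n]$, such that*

*(a) $G-G'\in U$;*

*(b) $G$ and $G'$ are $(k,c_0k/K)$-clustered;*

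*(c) $\mathsf{OPT}_G$ and $\mathsf{OPT}_{G'}$ are at most $n^3/(c_0K)$;*

*(d) $\mathsf{COST}_G(T)+\mathsf{COST}_{G'}(T)\ge c_0n^3$ for every HC tree $T$.*

### 3.1 SIGNIFICANCE OF THEOREM 1

Put $\phi=c_0k/K$. The $n$ degrees are linear measurements, and they give the ratio $O(k/\phi)$. Theorem 1 says that any $s$ measurements leave a ratio of $\Omega(k/\phi)$, even with unlimited precision and decoding time. For constant $k$ and $\phi$, this is a nearly quadratic number of measurements.

**Idea of the proof.** A random bisection makes a graph cheaper to cluster if we double the weights inside the two halves and erase the weights across. Projecting this change onto $U$, much as in partial colouring (Lovett & Meka, 2015), preserves the measurements. However, it leaves a fraction of about $\sqrt{s}/n$ of the weight across the cut, which is affordable only for $s\lesssim n^2/K^2$.

To reach $n^2/K$, we refine two graphs alternately along independent hierarchies, and let each absorb the change in the other's measurements. Only a few directions cannot be absorbed, and we project away just those.

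### 3.2 THE CONSTRUCTION

**1. Spreading the measurements.** Apply Lemma 1 to $U^\perp$ with $\kappa=\delta\triangleq1/(KL^6)$, and call the resulting weights $\omega$. The set $Z_*\triangleq\{e:\omega_e<1\}$ has size at most $n^2/L^4$. Let the rows of $A$ be an orthonormal basis of $\omega\circ U^\perp$. The columns $a_e$ of $A$ satisfy
$$\sum_ea_ea_e^\top=I,\qquad\|a_e\|^2\le\delta,\qquad\sum_e\|a_e\|^2\le s.$$
Moreover, $Az=0$ implies $\omega\circ z\in U$.

**2. Choosing two hierarchies.** Draw $x_1,\dots,x_h\in\{\pm1\}^V$ independently and uniformly. A *block of level $j$* consists of the vertices with prescribed values of $x_1,\dots,x_j$. Let $P_j$ be the set of pairs that lie inside a block of level $j$.

We define sets $\Lambda_j\subseteq P_j$ of *live* pairs, starting from $\Lambda_0=P_0$. Let $A_j$ consist of the columns of $A$ indexed by $\Lambda_j$, and put $H_j\triangleq2^jA_jA_j^\top$. For $j<h$, proceed as follows.

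- Apply Lemma 1 to the row space of $A_j$ with $\kappa=L^{-6}$. This gives weights $\gamma_j$, chosen as a function of $\Lambda_j$. The set $Z_j$ on which $\gamma_j<1$ has size at most $sL^6$.
- Call a block of level $j$ *heavy* if it contains more than $(n/2^j)^2/L^2$ pairs of $Z_j$.
- Let $\Phi_j$ consist of $Z_j$ and all pairs of $\Lambda_j$ inside heavy blocks of level $j$. These pairs are *frozen* at level $j$.
- Set $\Lambda_{j+1}\triangleq(\Lambda_j\setminus\Phi_j)\cap P_{j+1}$. The other pairs of $\Lambda_j\setminus\Phi_j$ are *severed* at level $j$.

Note that $\Lambda_j$, $Z_j$ and $\Phi_j$ depend only on $x_1,\dots,x_j$. Primes will denote the same objects for a second, independent hierarchy. A *cell* is the intersection of two blocks of level $g$, one from each hierarchy. Its expected size is $q\triangleq n/k^2\ge\ln^4n$.

**3. Splitting and absorbing.** Start with $F=F'=\mathbf 1$, both at level $0$. In round $j=0,\dots,h-1$, first split $F$ and then split $F'$.

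We describe the split of $F$ from level $j$ to level $j+1$ while the other graph is at level $j'\le j+1$. The split of $F'$ is symmetric. Let $B$ be the span of the eigenvectors of $H_j$ with eigenvalue above $2$ and the eigenvectors of $H'_{j'}$ with eigenvalue below $1/2$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{\Lambda_j}$ onto $\gamma_j\circ(A_j^\top B)$. For $e=\{u,v\}\in\Lambda_j$, put
$$\sigma_e\triangleq x_{j+1}(u)x_{j+1}(v),\qquad\eta_e\triangleq4L\sqrt{\Pi_{ee}},\qquad\theta_e\triangleq\begin{cases}0&e\in\Phi_j,\\1-\eta_e&e\notin\Phi_j.\end{cases}$$
The range of $\Pi$ lies in the reweighted row space of $A_j$, so $\Pi_{ee}\le L^{-6}$ and $\eta_e\le4/L^2$. With $+$ denoting the pseudoinverse, define
$$\Delta\triangleq\gamma_j\circ\big((I-\Pi)(\theta\circ F\circ\sigma)\big),\qquad b\triangleq A_j\Delta,\qquad\Delta'\triangleq2^{j'}(A'_{j'})^\top(H'_{j'})^+b.$$
Add $\Delta$ to $F$ on $\Lambda_j$, and add $\Delta'$ to $F'$ on $\Lambda'_{j'}$.

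**4. Assembling the graphs.** Let $F^{(i)}$ and $F'^{(i)}$ be the two vectors after $i$ rounds. Let $\psi\triangleq k/K$, and let $J$ be the indicator vector of the pairs that lie inside a cell. Define
$$G\triangleq\omega\circ\big(F^{(h)}+\psi F^{(g)}\big)+\psi k^2J+\mathbf 1/K,\tag{1}$$
and define $G'$ from $F'$ in the same way.

### 3.3 PROOF OF THEOREM 1

The next three lemmas are proved in Appendix A. Each holds with probability $1-o(1)$, for both hierarchies.

**Lemma 3.** *After every split, $AF=AF'$. A pair that is live at the current level $j$, or was frozen at level $j$, has $F_e\in[2^{j-1},2^{j+1}]$. A pair severed at level $j$ has $F_e\in[0,2^{j+2}\eta_e]$, with $\eta_e$ taken from that split.*

**Lemma 4.** *Every block and every cell has size within a factor $2$ of its expectation. Moreover, $|\Phi_j|\le m\triangleq3n^2/(KL^2)$, and every split at level $j$ has $\dim B\le2^jn^2/(K^2L^6)$.*

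**Lemma 5.** *All degrees in $F^{(g)}$ and $F^{(h)}$ are at most $9n$. If a block $C$ of level $j\le g$ has no heavy proper ancestor, then at least half of the pairs between any two distinct cells of $C$ lie in $\Lambda_j\setminus Z_*$.*

*Proof of Theorem 1.* By Lemma 3, all weights lie between $1/K$ and $2K+2k+k^2+1$, and hence in $[1/n,n]$. The last two terms of (1) are common to $G$ and $G'$, so (a) follows from $AF=AF'$. By symmetry, it suffices to prove (b) and (c) for $G$.

*Part (b).* Descend the first hierarchy from $V$, stopping at any block that is heavy or has level $g$. This partitions $V$ into at most $k$ blocks. Let $C$ be one of them, of level $j$, and let $S\subset C$ satisfy $0<|S|\le|C|/2$. Let $S^*$ be the union of the cells in which $S$ has a majority, and put $D=|S\triangle S^*|$.

A cell $Q$ contains at least $(q/4)\min\{|Q\cap S|,|Q\setminus S|\}$ pairs that leave $S$. The term $\psi k^2J$ therefore contributes at least $\psi nD/4$ to $G(S,C\setminus S)$. If $D\ge|S|/20$, this is at least $\psi n|S|/80$.

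Otherwise, $|S^*|\ge0.95|S|$ and $|C\setminus S^*|\ge0.475|C|$. By Lemma 5, the number of pairs of $\Lambda_j\setminus Z_*$ between $S$ and $C\setminus S$ is at least
$$\tfrac12|S^*|\,|C\setminus S^*|-D|C|\ge|S||C|/6.$$
Each of them is live at level $g$ if $j=g$, and frozen at level $j$ if $j<g$. So each has weight at least $\psi2^{j-1}$ in $G$. As $|C|\ge n/2^{j+1}$, we obtain $G(S,C\setminus S)\ge\psi n|S|/24$.

By Lemmas 4 and 5, all degrees of $G$ are at most $21n$. Hence $\phi^{\rm in}(C)\ge\psi/1680$.

*Part (c).* Let $T$ follow the first hierarchy, and be arbitrary below level $h$. We have $|P_j|\le n^2/2^j$, and a pair of $P_j$ pays at most $2n/2^j$ per unit of weight. In the split at level $j$, the Cauchy–Schwarz inequality and Lemma 4 give
$$\sum_e\eta_e\le4L\sqrt{|P_j|\dim B}\le\frac{4n^2}{KL^2}.$$
Summing over live, frozen and severed pairs, we get for $i\in\{g,h\}$
$$\mathsf{COST}_{F^{(i)}}(T)\le\frac{4n^3}{2^i}+\sum_{j<i}\frac{2n}{2^j}\Big(2^{j+1}m+2^{j+2}\cdot\frac{4n^2}{KL^2}\Big)\le\frac{4n^3}{2^i}+\frac{44hn^3}{KL^2}.$$
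The term $\psi k^2J$ costs at most $\psi k^2\cdot nq\cdot2n/k=2n^3/K$, and $\mathbf 1/K$ costs at most $n^3/K$. Since $\psi/2^g=1/K$, the total is $O(n^3/K)$.

*Part (d).* We need two more events of probability $1-o(1)$.

First, Markov's inequality gives $|P_h\cap Z_*|\le n^2/(KL)$. We also have $|P_h\setminus\Lambda_h|\le hm$. So all but $o(n^2/K)$ pairs of $P_h$ have weight at least $K/2$ in $G$. The same holds for $P'_h$ and $G'$.

Second, let $X$ and $X'$ be unions of level-$h$ blocks of the two hierarchies, using fractions $a$ and $a'$ of the $K$ labels. Then $\mathbb E|X|=an$, and
$$\mathbb E|X\triangle X'|=\big(a(1-a')+(1-a)a'\big)n\ge\min\{a,1-a\}\,n.$$
There are $4^K$ choices of labels, and $K=o(n/L^2)$. By Hoeffding's inequality, all choices satisfy
$$|X\triangle X'|\ge\min\{|X|,n-|X|\}-2n/L.\tag{2}$$

Now let $T$ be any HC tree. Descending from the root to the larger child, we reach a node whose leaf set $S$ has $n/3\le|S|\le2n/3$. Let $X$ and $X'$ be the unions of the level-$h$ blocks in which $S$ has a majority, and put $D=|S\triangle X|$ and $D'=|S\triangle X'|$. By (2), $D+D'\ge n/3-D-2n/L$, so $D+D'\ge n/7$.

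At least $nD/(4K)$ pairs of $P_h$ leave $S$. Thus $G(S,V\setminus S)\ge nD/8-o(n^2)$, and similarly for $G'$. The two cut weights sum to at least $n^2/60$. Every pair leaving $S$ pays at least $n/3$ per unit of weight, so the two costs sum to at least $n^3/180$. □

## 4 THE TRADE-OFF IN THE FULLY DYNAMIC SETTING

A *stream* starts from the empty graph on $V$ and consists of at most $n^{13}$ updates. Each update inserts a unit-weight edge or deletes an existing one. Parallel edges are allowed, and the weight of a pair is its multiplicity. As in Anonymous (2027), Assumption 1 is required when the tree is requested, which here is at the end of the stream.

A deterministic algorithm with $M$ bits of memory is an automaton with $2^M$ states. Its transition and output functions are arbitrary, and may depend on $n,k,\phi,\alpha$. Let $M(n,k,\phi,\alpha)$ be the least memory of a one-pass algorithm that returns an $\alpha$-approximate tree whenever the final graph is $(k,\phi)$-clustered.

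**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for $1\le\alpha\le n/\ln^4n$.*

1. *If $\alpha\ge2k/\phi$, then $M(n,k,\phi,\alpha)=O(n\log n)$.*
2. *On all graphs, $O(n^2\log^2n/\alpha)$ bits suffice for an $\alpha$-approximation.*
3. *If $\alpha\le ck/\phi$, $\phi\le c$ and $k\le\sqrt n/\ln^2n$, then $M(n,k,\phi,\alpha)=\Omega\big(n^2/(\alpha\log^{10}n)\big)$.*

Taking $k=1$ and $\phi=c/\alpha$ in part 3 shows that part 2 is tight for general graphs, up to logarithmic factors. Parts 1 and 2, and the following lemma, are proved in Appendix B.

**Lemma 6.** *Fix a deterministic $p$-pass algorithm with $M$ bits, and an integer graph $Y$ with weights at most $n^6$. There are a subspace $U$ of codimension at most $6pM$ and a tree $T$ with the following property. If $z\in U$, $\|z\|\le n^6$ and $Y+z\ge N\mathbf 1$, then the algorithm outputs $T$ on some stream whose final graph is entrywise within $N$ of $Y+z$. For $p=1$, the subspace $U$ can be chosen independently of $Y$.*

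*Proof of Theorem 2, part 3.* Set $c=c_0^4/128$. Let $K$ be the power of two in $(4\alpha/c_0^2,\,8\alpha/c_0^2]$, and let $k'$ be the largest power of two not exceeding $\min\{k,K\}$. Then
$$\frac{c_0k'}{2K}\ge\min\Big\{\frac{c_0}2,\ \frac{c_0^3k}{32\alpha}\Big\}\ge\phi.$$

Suppose that $6M\le n^2/(KL^{10})$. Take $U$ from Lemma 6, and then take $G,G'$ from Theorem 1 with parameters $k'$ and $K$. Apply Lemma 6 with $Y=\lceil n^4G'\rceil$, once with $z=n^4(G-G')$ and once with $z=0$.

The algorithm outputs the same tree $T$ on two streams whose final graphs are entrywise within a factor $1\pm1/n$ of $n^4G$ and $n^4G'$. By (b), both final graphs are $(k,\phi)$-clustered. So $T$ is $2\alpha$-approximate for both $G$ and $G'$. Parts (c) and (d) now give $c_0n^3\le4\alpha n^3/(c_0K)$, contradicting the choice of $K$. □

When $k\le1/\phi$, the threshold survives additional passes. The proof is in Appendix B.

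**Theorem 3.** *Let $\phi\le c$, $k\le\sqrt n/\ln^2n$ and $1\le\alpha\le\min\{ck/\phi,\ c/\phi^2,\ n/\ln^4n\}$. Every deterministic $p$-pass $\alpha$-approximation for $(k,\phi)$-clustered graphs that uses $M$ bits has $pM=\Omega\big(n^2/(\alpha^2\log^{10}n)\big)$.*

**Remark 1.** The lower bounds use polynomially large weights that are updated incrementally. They do not cover streams in which the graph remains simple and unweighted. We do not know whether the exponent of $\alpha$ in Theorem 3 is optimal.

## A OMITTED DETAILS FROM SECTION 3

*Proof of Lemma 3.* We use induction over the $2h\le L$ splits. Condition on the signs used in earlier splits, and assume that the claims hold so far. Then $F$, $\gamma_j$, $B$, $\Pi$ and $\theta$ are fixed, while $x_{j+1}$ is still uniform.

*The graph being split.* Put $f=\theta\circ F\circ\sigma$ and $\xi=\Pi f$. Each $\xi_e$ is a linear form in $\sigma$ whose coefficient vector has norm at most $2^{j+1}\sqrt{\Pi_{ee}}$. By Lemma 2, except with probability $n^{-7}$,
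$$|\xi_e|\le2^{j-1}\eta_e\le\eta_eF_e.$$
A frozen pair gets the new weight $F_e-\gamma_j(e)\xi_e\in(1\pm\eta_e)F_e$. Any other pair of $\Lambda_j$ has $\gamma_j(e)=1$, and gets the new weight $(1+(1-\eta_e)\sigma_e)F_e-\xi_e$. This lies in $[2(1-\eta_e)F_e,\,2F_e]$ if $\sigma_e=1$, and in $[0,\,2\eta_eF_e]$ if $\sigma_e=-1$.

*The absorbing graph.* For every $\beta\in B$,
$$\langle\beta,b\rangle=\langle\gamma_j\circ A_j^\top\beta,\ (I-\Pi)f\rangle=0.$$
So $b$ lies in the span of the eigenvectors of $H'_{j'}$ with eigenvalue at least $1/2$. It follows that $A'_{j'}\Delta'=b$, which preserves $AF=AF'$, and that $\|(H'_{j'})^+b\|\le2\|b\|$.

Likewise $b^\top H_jb\le2\|b\|^2$, and so
$$\|b\|^2=\langle A_j^\top b,\Delta\rangle\le2^{(1-j)/2}\|b\|\cdot2^{j+1}\|\sigma\|.$$
These bounds on $b$ hold with any real vector in place of $\sigma$. Hence $\Delta'_e=2^{j'}\langle a_e,(H'_{j'})^+b\rangle$ is a linear form in $\sigma$ whose coefficient vector has norm at most
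$$2^{j'}\cdot\sqrt\delta\cdot2\cdot2^{(j+3)/2}\le6\cdot2^{j'}/L^3.$$
By Lemma 2, except with probability $n^{-7}$, we have $|\Delta'_e|\le6\cdot2^{j'}/L^2\le12F'_e/L^2$.

Thus one split changes the ratio of a live or newly frozen weight to $2^{\text{level}}$ by a factor in $1\pm12/L^2$. Over at most $L$ splits, this ratio stays in $[1/2,2]$. Frozen and severed weights never change again. The total failure probability is at most $2NLn^{-7}=o(1)$. □

*Proof of Lemma 4.* All expected sizes are at least $\ln^3n$, so the first claim follows from the Chernoff bound. A block of level $j$ then contains at most $2(n/2^j)^2$ pairs. By the definition of a heavy block,
$$|\Phi_j|\le(1+2L^2)|Z_j|\le3sL^8=m.$$

Let $\widehat H_j=2^j\sum_{e\in P_j}a_ea_e^\top$. The events $e\in P_j$ have probability $2^{-j}$ and are pairwise independent, even for pairs that share a vertex. Therefore
$$\mathbb E\|\widehat H_j-I\|_{\rm Frob}^2\le2^j\sum_e\|a_e\|^4\le2^j\delta s.$$
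By Markov's inequality, with probability $1-O(1/L)$ the squared norm is at most $2^j\delta sL^2$ for all $j\le h$ and both hierarchies. Then at most $16\cdot2^j\delta sL^2$ eigenvalues of $\widehat H_j$ lie outside $[3/4,5/4]$.

Every pair of $P_j\setminus\Lambda_j$ was frozen earlier. So $\widehat H_j-H_j$ is positive semidefinite with trace at most $2^j\delta hm$, and at most $4\cdot2^j\delta hm$ of its eigenvalues exceed $1/4$. By the Courant–Fischer theorem, the number of eigenvalues of $H_j$ outside $[1/2,2]$ is at most
$$2^j\delta\,(16sL^2+4hm)\le\frac{7\cdot2^jn^2}{K^2L^7}.$$
Adding the same bound for $H'_{j'}$, where $j'\le j+1$, proves the claim on $\dim B$. □

*Proof of Lemma 5.* Fix a vertex, and let $\lambda_j$ and $f_j$ count its pairs in $\Lambda_j$ and $\Phi_j$. Then $2\lambda_{j+1}=\lambda_j-f_j+\sum_e\sigma_e$, where the sum runs over its pairs in $\Lambda_j\setminus\Phi_j$. By Lemma 2, this sum is at most $L\sqrt{2n/2^j}$ for all vertices and levels, with probability $1-o(1)$. Multiplying by $2^j$ and telescoping gives
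$$\sum_j2^jf_j\le n+O(L\sqrt{Kn})\le2n.$$
By Lemma 3, the frozen pairs add at most $4n$ to the degree. The live pairs add at most $4n$, and the severed pairs add at most $32n/L^2$ per level. The total is at most $9n$.

For the second claim, a pair inside $C$ that is not in $\Lambda_j\setminus Z_*$ must lie in one of $Z_*,Z_0,\dots,Z_{j-1}$. Let $Z=Z_i$ be one of these sets, taking $i=0$ for $Z_*$. Condition on $x_1,\dots,x_i$, which fixes $Z$ and the level-$i$ block $C_i\supseteq C$. By hypothesis, or by the bound on $|Z_*|$, this block contains at most $(n/2^i)^2/L^2$ pairs of $Z$.

Each vertex of $C_i$ falls into a given cell $Q\subseteq C_i$ independently, with probability $\pi=2^i/k^2$. For fixed $t\in[0,1]^{C_i}$, the exponential moment bound gives
$$\Pr\Big[\sum_{v\in Q}t_v>2\pi\sum_{v\in C_i}t_v+L\Big]\le e^{-L}=n^{-20}.$$
Let $z_v$ be the number of pairs of $Z$ at $v$. Apply the bound to every cell, with $t$ the indicator of each $Z$-neighbourhood and with $t_v=z_v/|C_i|$. The number of pairs of $Z$ between cells $Q$ and $Q'$ is then at most
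$$\sum_{u\in Q}(2\pi z_u+L)\le2\pi\Big(\frac{4\pi(n/2^i)^2}{L^2}+L|C_i|\Big)+2qL\le\frac{8q^2}{L^2}+6Lq.$$
There are at most $L$ sets $Z$, and $q\ge\ln^4n$. So they cover only $o(q^2)$ of the at least $q^2/4$ pairs between $Q$ and $Q'$. □

## B OMITTED DETAILS FROM SECTION 4

*Proof of Theorem 2, part 1.* Store the degrees, and sort them as $d_1\ge\dots\ge d_n$. Output the caterpillar whose internal nodes are the prefixes of this order. Charging each pair to its later endpoint bounds the cost by $\sum_ii\,d_i$.

For any tree, let $W_t$ be the total weight of the pairs whose lowest common ancestor has more than $t$ leaves. As in Charikar & Chatziafratis (2017), the cost equals $\sum_{t\ge0}W_t$.

For $t\ge1$, the maximal subtrees with at most $t$ leaves cut each cluster into pieces. Discard a piece of largest volume from each cluster, which removes at most $kt$ vertices. Every remaining piece has at most half the volume of its cluster, so it sends at least a $\phi$ fraction of its volume to other subtrees. Hence $2W_t\ge\phi\sum_{i>kt}d_i$, and this also holds for $t=0$. Summing over $t$ gives $\mathsf{OPT}_G\ge\frac{\phi}{2k}\sum_ii\,d_i$. □

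*Proof of Theorem 2, part 2.* If $\alpha<100$, store the graph. Otherwise, put $t=\lceil16n/\alpha\rceil$ and $r=\lfloor nt/2\rfloor\le N/4$.

Berinde et al. (2008, Theorem 3 and Proposition 6) give a $0/1$ matrix $\Psi$ with $O(r\log(N/r))$ rows and the following property. For every $G$, a vector $\widehat G$ of least $\ell_1$ norm with $\Psi\widehat G=\Psi G$ satisfies
$$\|G-\widehat G\|_1\le4\min_{r\text{-sparse }z}\|G-z\|_1.$$
Build $\Psi$ into the algorithm, and maintain $\Psi G$ with $O(\log n)$ bits per entry. At the end, compute $\widehat G$ and replace its negative entries by zero, which cannot increase the error. Output an optimal tree $T$ for $\widehat G$.

In an optimal tree for $G$, at most $r$ pairs have a lowest common ancestor with at most $t$ leaves. The other pairs have total weight at most $\mathsf{OPT}_G/t$. Therefore
$$\mathsf{COST}_G(T)\le\mathsf{OPT}_G+2n\|G-\widehat G\|_1\le(1+8n/t)\,\mathsf{OPT}_G\le\alpha\,\mathsf{OPT}_G.\qquad\square$$

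*Proof of Lemma 6.* Let $R=n^{10}$. For $y_t,y'_t\in\{0,1\}^N$, consider the following stream of $2R+2$ segments, each in a fixed order.

- Insert $R$ copies of every pair.
- For $t=1,\dots,R$, insert $y_t$ and then delete $y'_t$.
- Delete $R-Y_e$ copies of every pair $e$.

The stream has length at most $4NR\le n^{13}$. It ends at $Y+\sum_t(y_t-y'_t)$, and is valid whenever this vector is nonnegative.

The *transcript* lists the states at the ends of all segments in all passes, and has at most $3RpM$ bits. If $p=1$, we omit the last state, so that the transcript does not depend on $Y$. Among the $2^{NR}$ streams with $y_t=y'_t$ for all $t$, at least $2^{NR-3RpM}$ share a transcript. Let $\mathcal Y_t$ be the set of values of $y_t$ among these streams.

Since $\prod_t|\mathcal Y_t|\ge2^{NR-3RpM}$, at least $R/2$ indices satisfy $|\mathcal Y_t|\ge2^{N-6pM}$. Call these indices *large*. By induction over the segments and passes, every valid stream with $y_t,y'_t\in\mathcal Y_t$ for all $t$ has the same transcript, and hence the same output $T$.

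Let $\mathcal K=\sum_t\mathrm{conv}(\mathcal Y_t-\mathcal Y_t)$, which is convex and symmetric about the origin. John's theorem gives a centred, possibly degenerate ellipsoid $\mathcal E$ with $\mathcal E\subseteq\mathcal K\subseteq\sqrt N\mathcal E$. Let $W$ be the span of its principal axes of semi-length less than $\rho\triangleq R/(2N^2)$, including the degenerate ones. Put $U=W^\perp$. Since $\rho\ge n^6$, every $z\in U$ with $\|z\|\le n^6$ belongs to $\mathcal K$.

By the Shapley–Folkman lemma, such a $z$ equals $\sum_tz_t$, where $z_t\in\mathrm{conv}(\mathcal Y_t-\mathcal Y_t)$ and all but at most $N$ of the terms lie in $\mathcal Y_t-\mathcal Y_t$ itself. Replacing the exceptional terms by $0\in\mathcal Y_t-\mathcal Y_t$ changes each coordinate by at most $N$. This gives the required stream.

It remains to bound $d=\dim W$. Suppose that $d>6pM$. In an $N\times d$ basis matrix of $W$, choose a set $I$ of $d$ rows whose determinant is largest in absolute value. By Cramer's rule, $W$ has a basis $(w_i)_{i\in I}$ that restricts to the standard basis on $I$ and has all entries in $[-1,1]$.

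For a large index $t$, we have $|\mathcal Y_t|>2^{N-d}$. So two distinct elements of $\mathcal Y_t$ agree outside $I$, and their difference has inner product $\pm1$ with some $w_i$. Support functions add under Minkowski sums, and they are nonnegative for symmetric sets. Therefore
$$\frac R2\le\sum_{i\in I}\max_{z\in\mathcal K}\langle w_i,z\rangle<\sum_{i\in I}\sqrt N\rho\,\|w_i\|\le N^2\rho=\frac R2,$$
which is a contradiction. □

*Proof of Theorem 3.* Choose $K$ as in Section 4. Let $k'=2^g$ be the largest power of two not exceeding $\min\{k,\sqrt K\}$, and put $\psi=k'/K$. Then $\psi k'\le1$, and the assumptions on $\alpha$ give $c_0\psi/2\ge\phi$. Put $\mu=1+\psi+1/K$, and take $U$ and $T$ from Lemma 6 with $Y=\lceil n^4\mu\rceil\mathbf 1$. Suppose that $6pM\le n^2/(K^2L^{10})$.

Run the construction of Section 3.2 with $\omega=\mathbf 1$, with $B$ equal to the whole space in every split, and without the term $J$. Now $b=0$ in every split, so nothing is absorbed and the bound $\|a_e\|^2\le\delta$ is not needed. The bound on $\dim B$ in Lemma 4 holds because $\dim B\le6pM$. Lemma 3, the degree bound, and parts (c) and (d) follow as before. Moreover, $AF=AF'=A\mathbf 1$ throughout, so $G,G'\in\mu\mathbf 1+U$.

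For (b), take the blocks of level $g$ as the clusters. A pair inside such a block is either live at level $g$, in which case $\psi F^{(g)}_e\ge\psi k'/2$, or was frozen earlier, in which case $F^{(h)}_e\ge1/2\ge\psi k'/2$. A set $S$ with at most half the vertices of a block therefore sends weight at least $\psi n|S|/8$ to the rest of that block. With the degree bound, this proves (b).

Finally, apply Lemma 6 with $z=n^4(G-\mu\mathbf 1)$ and with $z=n^4(G'-\mu\mathbf 1)$. As in Section 4, the tree $T$ is $2\alpha$-approximate for both $G$ and $G'$, which contradicts (c), (d) and the choice of $K$. □
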